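# Dynamic Programming from a Single State: Exact Conditions for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-based algorithms maximize lifetime value from a chosen initial condition, whereas the solution of a dynamic program must be best from all of them. Stachurski, Yang and Yang showed that the two goals agree under certain irreducibility assumptions. We replace these assumptions by a necessary and sufficient condition. The same condition lets us weaken local optimality to a first-order condition, provided that the policy is continuous, the kernel is strong Feller, or the discount factor is below the sharp threshold $1/2$. We also determine, up to constants, how much global accuracy can be extracted from a policy that is only approximately optimal at one state. The exact characterization extends to state-dependent discounting, unbounded rewards and risk-sensitive preferences.

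## 1. Introduction

Many dynamic programs in economics and operations research are too large for value function iteration. A common response is to search over policies directly, maximizing

$$\sigma\mapsto\int v_\sigma\,d\rho, \tag{1}$$

where $v_\sigma$ is the lifetime value of the policy $\sigma$ and $\rho$ is an initial distribution. The cheapest choice of $\rho$ is a single state. An optimal policy, however, has to maximize lifetime value at every state. What does good performance in (1) reveal about the rest of the state space?

Stachurski, Yang and Yang (2024), henceforth SYY, studied this question for Markov decision processes (MDPs) on metric spaces. Their main theorem says that a policy which is optimal at one state is optimal everywhere if its kernel is strongly irreducible. For continuous policies, they show that open set irreducibility is enough.

These results have three limitations. Strong irreducibility forces the state space to be countable (Proposition 3.4), and many models on continuous spaces have no continuous optimal policy. The policy must maximize (1), although gradient methods aim only at a first-order condition. Finally, the maximum must be attained exactly, and arbitrarily small errors can destroy the conclusion (Section 5).

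We address all three. Call a policy *graph covering* if, at each state where there is a choice, its state–action pair lies in the support of its own occupancy measure. Call it *state covering* if each such state lies in the support of its state occupancy measure. We prove the following.

- Maximizing (1) implies optimality for every reward **if and only if** the policy is graph covering (Theorem 3.3). This contains the three irreducibility theorems of SYY.
- A maximizer of (1) can be converted into an optimal policy without knowledge of the reward **if and only if** it is state covering (Theorem 3.5). The policy need not be continuous.
- Under graph covering, a first-order condition implies optimality if the policy is continuous, the kernel is strong Feller, or $\beta<1/2$. The number $1/2$ cannot be raised (Theorem 4.1).
- If all optimal policies are state covering, a nearest neighbor rule converts any maximizing sequence for (1) into policies that approach optimality uniformly on compact sets (Theorem 5.1). In Lipschitz models we find the best possible error, up to constants, for every policy and every accuracy level (Theorem 5.4).

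Earlier work on first-order conditions includes Kakade and Langford (2002), Scherrer and Geist (2014), Agarwal et al. (2021) and Bhandari and Russo (2024). Their guarantees for stationary points require the optimal occupancy measure to be absolutely continuous with respect to the initial distribution or the current occupancy measure. Theorem 4.1 involves only the support generated by the policy at hand, and its conclusion holds at every state. On the other hand, these papers treat restricted policy classes or specific algorithms, which we do not.

Several of our tools are borrowed. Lemma 3.2 is a form of complementary slackness, which Kamoutsi et al. (2024) use to describe the costs for which a given policy is best from $\rho$. It is also close to Lemma 4.1 of SYY and to the subordination principle of ergodic optimization (Bousch, 2001). The selection argument in Proposition 3.4(c) is known (see Holá and Holý, 2015), and Lemma 5.3 uses the relaxed limits of Barles and Perthame (1987). Nearest neighbor methods for MDPs appear in, for example, Shah and Xie (2018), where they estimate values from observed rewards. The rule used here never sees a reward.

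Section 2 sets out the model. Section 3 gives the exact characterizations, Section 4 treats first-order conditions, and Section 5 treats approximate optimality. Section 6 contains applications, and Section 7 lists open problems.

## 2. Markov Decision Processes

### 2.1. Preliminaries

Let $\mathsf X$ and $\mathsf A$ be separable metric spaces. All metrics are written $d$, products carry the maximum metric, and $B(z,t)$ is an open ball. The bounded Borel functions $b\mathsf X$ and the bounded continuous functions $cb\mathsf X$ carry the supremum norm. The *support* of a finite measure is the closed set of points all of whose neighborhoods have positive measure. By separability, its complement is null.

A correspondence is *usco* if it is upper hemicontinuous with nonempty compact values. We use three standard facts (Aliprantis and Border, 2006, Chapters 17–18). Here $\Phi$ is a correspondence from a metric space to $\mathsf A$ with nonempty compact values, and $f$ is a real function on its graph.

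- **(F1)** Let $y_n\to y$. If $\Phi$ is usco and $a_n\in\Phi(y_n)$, then a subsequence of $(a_n)$ converges to a point of $\Phi(y)$. If $\Phi$ is lower hemicontinuous and $a\in\Phi(y)$, then $d(a,\Phi(y_n))\to0$.
- **(F2)** The function $y\mapsto\sup_{a\in\Phi(y)}f(y,a)$ is upper semicontinuous (usc) if $\Phi$ is usco and $f$ is usc. It is lower semicontinuous (lsc) if $\Phi$ is lower hemicontinuous and $f$ is lsc. If $\Phi$ and $f$ are continuous, the maximizers form an usco correspondence.
- **(F3)** Every usco correspondence has a Borel selection. (Apply the Kuratowski–Ryll-Nardzewski theorem in the completion of $\mathsf A$.)

### 2.2. The Model

The *dynamics* of an MDP consist of

- a discount factor $\beta\in(0,1)$,
- a continuous correspondence $\Gamma$ from $\mathsf X$ to $\mathsf A$ with nonempty compact values and graph $\mathsf G$, and
- a stochastic kernel $P$ from $\mathsf G$ to $\mathsf X$ such that $Pv(z):=\int v(y)P(z,dy)$ is continuous in $z$ for each $v\in cb\mathsf X$.

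A *reward* is a bounded continuous function $r$ on $\mathsf G$. Apart from separability, these are the assumptions of SYY. Separability loses nothing relative to their theorems. Each of their irreducibility conditions yields a finite measure that charges every nonempty open set, so $\mathsf X$, and hence $\Gamma(\mathsf X)$, is separable.

Throughout, the dynamics and an initial distribution $\rho$ are fixed, while the reward may vary. A single initial state $x$ is the case $\rho=\delta_x$.

Let $\Sigma$ be the set of *policies*, that is, Borel selections of $\Gamma$. For $s\in\Sigma$ and a function $f$ on $\mathsf G$, write $f_s(y)=f(y,s(y))$ and $P_s(y,\cdot)=P(y,s(y),\cdot)$. The lifetime value $v_s$ is the fixed point in $b\mathsf X$ of the order preserving contraction $T_sv=r_s+\beta P_sv$. Set $v^*=\sup_s v_s$ and

$$\ell(s)=\int(v^*-v_s)\,d\rho .$$

We call $s$ *optimal* if $v_s=v^*$, and *$\rho$-optimal* if $\ell(s)=0$. The Bellman operator on $cb\mathsf X$ is $Tv(y)=\max_{a\in\Gamma(y)}(r+\beta Pv)(y,a)$. The next result is standard.

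**Proposition 2.1.** *The function $v^*$ is the unique fixed point of $T$ in $cb\mathsf X$, and an optimal policy exists.*

*Proof.* By (F2), $T$ maps $cb\mathsf X$ to itself, and it is a contraction. Its fixed point $w$ satisfies $T_sw\le w$, and hence $v_s\le w$, for all $s$. By (F2) and (F3), some $s$ has $T_sw=w$, and then $v_s=w$. ∎

In particular, the $\rho$-optimal policies are the maximizers of (1). The *gap function* is

$$g(y,a)=v^*(y)-r(y,a)-\beta Pv^*(y,a).$$

It is bounded and continuous, and $\min_{a\in\Gamma(y)}g(y,a)=0$ for every $y$. The *state occupancy measure* of $s$ is $\nu_s=\sum_{n\ge0}\beta^n\rho P_s^n$. The *occupancy measure* $\mu_s$ is its image on $\mathsf G$ under $y\mapsto(y,s(y))$. Both have mass $1/(1-\beta)$. We need the following form of the performance difference lemma of Kakade and Langford (2002).

**Lemma 2.2.** *For each $s\in\Sigma$,*

$$\ell(s)=\int g\,d\mu_s\qquad\text{and}\qquad g_s\le v^*-v_s\le\frac{\|g_s\|}{1-\beta}.$$

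*In particular, $s$ is optimal if and only if $g_s=0$.*

*Proof.* The definitions give

$$v^*-v_s=g_s+\beta P_s(v^*-v_s). \tag{2}$$

Hence $v^*-v_s=\sum_{n\ge0}\beta^nP_s^ng_s$, and all claims follow. ∎

## 3. Exact Conditions for Global Optimality

Let $D(y)$ be the diameter of $\Gamma(y)$, and let $\mathsf C=\{y:D(y)>0\}$ be the set of *choice states*. It is open because $\Gamma$ is lower hemicontinuous. We call $\sigma\in\Sigma$

- *graph covering* if $(y,\sigma(y))\in\operatorname{supp}\mu_\sigma$ for all $y\in\mathsf C$, and
- *state covering* if $y\in\operatorname{supp}\nu_\sigma$ for all $y\in\mathsf C$.

The first property implies the second. Both depend on $\rho$, but not on $r$ or $\beta$.

### 3.1. Preliminary Results

The first lemma supplies the rewards used in all of our lower bounds. We say that $\Gamma$ is *1-Lipschitz* if $d(a,\Gamma(y'))\le d(y,y')$ for all $(y,a)\in\mathsf G$ and $y'\in\mathsf X$.

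**Lemma 3.1.** *Let $\sigma\in\Sigma$, $y\in\mathsf C$ and $0<t\le D(y)$.*

*(a) For $z=(y,\sigma(y))$, there is a reward with $g(z)\ge t/4$ and $\ell(\sigma)\le t\,\mu_\sigma(B(z,t))$.*

*(b) There are two rewards, each with $\ell(\sigma)\le t\,\nu_\sigma(B(y,t))$, whose gap functions satisfy $g^0(y,a)+g^1(y,a)\ge t/2$ for all $a\in\Gamma(y)$.*

*If $\Gamma$ is 1-Lipschitz, then so are these gap functions.*

*Proof.* Given a bounded continuous $f\ge0$ on $\mathsf G$, put

$$\bar f(y',a)=f(y',a)-\min_{b\in\Gamma(y')}f(y',b).$$

By (F2), $r=-\bar f$ is a reward. It satisfies $T0=0$, so $v^*=0$ and the gap function is $\bar f$. Since $\bar f\le f$, we get $\ell(\sigma)\le\int f\,d\mu_\sigma$.

For (a), take $f(z')=\frac12(t-d(z,z'))^+$. Some $b\in\Gamma(y)$ has $d(b,\sigma(y))\ge t/2$. Hence $\bar f(z)\ge t/2-t/4$.

For (b), pick $a_0,a_1\in\Gamma(y)$ with $d(a_0,a_1)\ge t$, and take

$$f^i(y',a)=\tfrac12\min\{(t-d(y,y'))^+,\ d(a,a_i)\}\qquad(i=0,1).$$

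As $f^i(y,a_i)=0$, we have $\bar f^i(y,\cdot)=f^i(y,\cdot)$. The triangle inequality gives the bound on the sum.

Each of these functions $f$ is $\frac12$-Lipschitz. When $\Gamma$ is 1-Lipschitz, the minimum of $f$ over $\Gamma(y')$ is $\frac12$-Lipschitz in $y'$, so $\bar f$ is 1-Lipschitz. ∎

Define the closed set

$$E_\sigma=\operatorname{supp}\mu_\sigma\cup\{(y,a)\in\mathsf G:y\notin\mathsf C\}.$$

Thus $\sigma$ is graph covering exactly when its graph lies in $E_\sigma$.

**Lemma 3.2.** *If $\sigma$ is $\rho$-optimal, then every policy whose graph lies in $E_\sigma$ is optimal.*

*Proof.* The function $g$ is continuous and nonnegative, and $\int g\,d\mu_\sigma=0$. Hence $g$ vanishes on $\operatorname{supp}\mu_\sigma$. It also vanishes wherever only one action is feasible. Now apply Lemma 2.2. ∎

### 3.2. Graph Covering

We can now state the first main result. The policy $\sigma$ is arbitrary.

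**Theorem 3.3.** *The following are equivalent.*

*(a) The policy $\sigma$ is graph covering.*

*(b) For every reward, if $\sigma$ is $\rho$-optimal, then $\sigma$ is optimal.*

SYY ask when optimality at some state, optimality from some distribution, and global optimality all coincide. A $\rho$-optimal policy is optimal at $\rho$-almost every state. By Theorem 3.3, the three properties therefore coincide for every reward exactly when $\sigma$ is graph covering from every initial state.

*Proof of Theorem 3.3.* Lemma 3.2 shows that (a) implies (b). If (a) fails, there are $y\in\mathsf C$ and $0<t\le D(y)$ with $\mu_\sigma(B((y,\sigma(y)),t))=0$. Under the reward of Lemma 3.1(a), we have $\ell(\sigma)=0$ and $v^*(y)-v_\sigma(y)\ge t/4$. ∎

### 3.3. Relation to Irreducibility

In SYY, $P_\sigma$ is *strongly irreducible* when, for each nonzero $f\ge0$ in $b\mathsf X$ and each nonzero positive linear functional $\phi$, we have $\phi(P_\sigma^nf)>0$ for some $n$. It is *open set irreducible* when $\sum_{n\ge1}P_\sigma^n(x,U)>0$ for every state $x$ and nonempty open set $U$. Their third condition, weak irreducibility, implies open set irreducibility.

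A policy $s$ is *quasi-continuous* if, for every $y$ and all open sets $U\ni y$ and $O\ni s(y)$, some nonempty open $U'\subset U$ has $s(U')\subset O$. Continuous policies qualify, as do right-continuous policies on $\mathbb R_+$.

**Proposition 3.4.**

*(a) If $P_\sigma$ is strongly irreducible, then every state is an atom of $\nu_\sigma$. Hence $\mathsf X$ is countable and $\sigma$ is graph covering.*

*(b) If $P_\sigma$ is open set irreducible, then $\sigma$ is state covering. If $\sigma$ is state covering and quasi-continuous, then it is graph covering.*

*(c) For every reward, there is a quasi-continuous optimal policy.*

*Proof.* For (a), take $f=\mathbf 1_{\{y\}}$ and let $\phi$ be integration against $\rho$. A finite measure has at most countably many atoms.

The first claim in (b) is immediate. For the second, let $U\times O$ be an open neighborhood of $(y,\sigma(y))$ with $U\subset\mathsf C$. With $U'$ as in the definition, $\mu_\sigma(U\times O)\ge\nu_\sigma(U')>0$.

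For (c), the correspondence $y\mapsto\{a\in\Gamma(y):g(y,a)=0\}$ is usco. So is each subcorrespondence with closed graph and nonempty values. By compactness and Zorn's lemma, there is a minimal such subcorrespondence $\Phi$. Let $s$ be a Borel selection of $\Phi$, so that $s$ is optimal.

Suppose that quasi-continuity fails for some $y,U,O$. Then $s\notin O$ on a dense subset of $U$. By (F1), $\Phi(y')\setminus O$ is nonempty for every $y'\in U$. Deleting $U\times O$ from the graph of $\Phi$ then contradicts minimality. ∎

Parts (a) and (b) hold for every $\rho$, so Theorem 3.3 contains Theorems 3.3, 4.2 and 4.4 of SYY. It extends the last two to a class of policies that always contains a solution. The continuous policies need not contain one: if $\mathsf A$ is finite and $\mathsf X$ is connected, they are all constant.

Irreducibility itself is not needed. Suppose that a continuous policy on the circle sends $y$ to $2y \bmod 1$. The state $0$ is absorbing, yet the policy is graph covering from every point with a dense orbit.

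### 3.4. State Covering

Regularity of the policy can be dropped altogether if we may correct the policy on a null set. The correction does not depend on the reward.

**Theorem 3.5.** *The following are equivalent.*

*(a) The policy $\sigma$ is state covering.*

*(b) There is a policy $\hat\sigma$ that is optimal for every reward under which $\sigma$ is $\rho$-optimal.*

*In this case $\hat\sigma$ can be chosen with graph in $E_\sigma$ and equal to $\sigma$ $\nu_\sigma$-almost everywhere.*

*Proof.* Assume (a). We claim that each $y$ admits an action $a$ with $(y,a)\in E_\sigma$. This is clear for $y\notin\mathsf C$, so let $y\in\mathsf C$. Every neighborhood of $y$ has positive $\nu_\sigma$-measure, and $(y',\sigma(y'))\in\operatorname{supp}\mu_\sigma$ for $\nu_\sigma$-almost all $y'$. Hence there are $y_n\to y$ with $(y_n,\sigma(y_n))\in E_\sigma$. By (F1), a subsequence converges to some $(y,a)\in E_\sigma$.

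By (F2) and (F3), there is a policy $s$ such that $s(y)$ minimizes $d((y,a),E_\sigma)$ over $a\in\Gamma(y)$. By the claim, its graph lies in $E_\sigma$. Set $\hat\sigma(y)=\sigma(y)$ if $(y,\sigma(y))\in E_\sigma$, and $\hat\sigma(y)=s(y)$ otherwise. Lemma 3.2 gives (b).

If (a) fails, there are $y\in\mathsf C$ and $0<t\le D(y)$ with $\nu_\sigma(B(y,t))=0$. Then $\sigma$ is $\rho$-optimal under both rewards of Lemma 3.1(b), and no action at $y$ has zero gap under both. ∎

## 4. First-Order Conditions

We now weaken $\rho$-optimality to a condition that is local in the policy as well as the state. Fix $\sigma,s\in\Sigma$. Let $v^\lambda$ be the value of following $s$ with probability $\lambda$ and $\sigma$ otherwise, independently in each period. This is the fixed point of $(1-\lambda)T_\sigma+\lambda T_s$, so

$$v^\lambda-v_\sigma=\lambda\,\bigl[I-\beta\bigl((1-\lambda)P_\sigma+\lambda P_s\bigr)\bigr]^{-1}(T_sv_\sigma-v_\sigma).$$

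The derivative of $\int v^\lambda d\rho$ at $\lambda=0$ is therefore

$$\partial_s=\int(T_sv_\sigma-v_\sigma)\,d\nu_\sigma .$$

Put $\Delta(\sigma)=\sup_s\partial_s\ge0$, and call $\sigma$ *critical* if $\Delta(\sigma)=0$. Every $\rho$-optimal policy is critical, because $v^\lambda\le v^*$. If $\sigma$ is critical, then

$$T_sv_\sigma\le v_\sigma\quad\nu_\sigma\text{-almost everywhere, for each }s\in\Sigma. \tag{3}$$

To see this, differentiate toward the policy that equals $s$ on $\{T_sv_\sigma>v_\sigma\}$ and $\sigma$ elsewhere.

Recall that $P$ is *strong Feller* if $Pv$ is continuous for all $v\in b\mathsf X$.

**Theorem 4.1.** *Suppose that (i) $\sigma$ is continuous, or (ii) $P$ is strong Feller, or (iii) $\beta<1/2$. Then the following are equivalent.*

*(a) The policy $\sigma$ is graph covering.*

*(b) For every reward, if $\sigma$ is critical, then $\sigma$ is optimal.*

*For each $\beta\ge1/2$, there is an MDP with a graph covering, critical policy that is not optimal.*

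Thus, in each of the three irreducibility theorems of SYY, criticality at one state already implies optimality. For continuous policies this is case (i). Under strong irreducibility, every state is an atom of $\nu_\sigma$, so (3) holds everywhere and gives $v_s\le v_\sigma$ for all $s$.

The difficulty is that $v_\sigma$, unlike $v^*$, can be discontinuous, so (3) need not extend to the support. The proof bounds the jumps of $v_\sigma$ by a multiple of themselves.

*Proof of Theorem 4.1.* Theorem 3.3 shows that (b) implies (a), and the last claim is proved in Section 6.3. So let $\sigma$ be graph covering and critical.

Set $q=r+\beta Pv_\sigma$. Let $q^+,q^-$ be the usc and lsc envelopes of $q$ on $\mathsf G$, and let $v^+,v^-$ be those of $v_\sigma$ on $\mathsf X$. Put

$$J=\|v^+-v^-\|,\qquad L=\|q^+-q^-\|.$$

By the portmanteau theorem, $r+\beta Pv^+$ is usc and $r+\beta Pv^-$ is lsc. Since $q$ lies between them,

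$$L\le\beta J. \tag{4}$$

Let $M(y)=\sup_{a\in\Gamma(y)}q^-(y,a)$, which is lsc by (F2). Take a dense sequence $(a_k)$ in $\mathsf A$. Let $s_k$ be a policy such that $s_k(y)$ is a nearest point of $\Gamma(y)$ to $a_k$. For $a\in\Gamma(y)$ we have $d(s_k(y),a)\le2d(a_k,a)$, so $\{s_k(y)\}_k$ is dense in $\Gamma(y)$. Lower semicontinuity of $q^-$ and (3) now give, for $\nu_\sigma$-almost all $y$,

$$M(y)=\sup_kq^-(y,s_k(y))\le\sup_kT_{s_k}v_\sigma(y)\le v_\sigma(y)\le q^+(y,\sigma(y)).$$

Hence the closed set $F=\{(y,a)\in\mathsf G:q^+(y,a)\ge M(y)\}$ has full $\mu_\sigma$-measure and contains $\operatorname{supp}\mu_\sigma$. It also contains every feasible pair with $y\notin\mathsf C$. By graph covering, the whole graph of $\sigma$ lies in $F$. Therefore, at every state,

$$M(y)-L\le q(y,\sigma(y))=v_\sigma(y)\le\max_{a\in\Gamma(y)}q^+(y,a)\le M(y)+L. \tag{5}$$

The left side of (5) is lsc, and the maximum is usc by (F2). It follows that $M-L\le v^-\le v^+\le M+L$. Together with (4), this gives

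$$J\le2L\le2\beta J. \tag{6}$$

We claim that $L=0$. In case (i), $T_\sigma$ preserves the closed set $cb\mathsf X$, so $v_\sigma$ is continuous and (4) applies. In case (ii), $q$ is continuous. In case (iii), the claim follows from (6).

With $L=0$, the function $q$ is continuous, and (5) reads $v_\sigma(y)=\max_aq(y,a)$. Thus $v_\sigma$ is a continuous fixed point of $T$, and $v_\sigma=v^*$ by Proposition 2.1. ∎

## 5. Approximate Optimality

The passage from local to global optimality is unstable, even for smooth policies and independent states. Let $\mathsf X=\mathsf A=[0,1]$ with all actions feasible, let the next state be uniform, and take $r(y,a)=-a$ and $\rho=\delta_0$. The policies $\sigma_n(y)=y^n$ have $\ell(\sigma_n)\to0$, but each loses at least $1$ from the state $y=1$. This section shows how to restore stability and at what cost.

### 5.1. Convergence

For a sample $Z=(z_1,\dots,z_N)\in\mathsf G^N$, define the *nearest neighbor policy* by

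$$\sigma_Z(y)\in\operatorname*{argmin}_{a\in\Gamma(y)}\ \min_i\,d((y,a),z_i).$$

By (F2) and (F3), we can take it to be Borel in $(y,Z)$. A draw from $(1-\beta)\mu_\sigma$ is obtained by simulating $\sigma$ from $\rho$ and recording the state and action at an independent geometric time.

**Theorem 5.1.** *Suppose that every optimal policy is state covering. Let $(\sigma_n)$ be any policies with $\ell(\sigma_n)\le\varepsilon_n$, and let $N_n\to\infty$ with $N_n\varepsilon_n\to0$. Let $Z_n$ consist of $N_n$ independent draws from $(1-\beta)\mu_{\sigma_n}$. Then, for each compact $K\subset\mathsf X$ and each $\eta>0$,*

$$\sup_{y\in K}\,\bigl(v^*(y)-v_{\sigma_{Z_n}}(y)\bigr)\le\eta$$

*on an event whose probability tends to one. Moreover, this conclusion holds for every reward if and only if every policy is state covering.*

The sample must be large enough to fill the state space, yet small enough to miss the rare mistakes of $\sigma_n$. The proof uses two lemmas. We assume that $\mathsf C$ is nonempty, since otherwise every policy is optimal.

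**Lemma 5.2.** *Suppose that every optimal policy is state covering. For each nonempty open $U\subset\mathsf C$, there is an $m>0$ with $\nu_s(U)+\ell(s)\ge m$ for all $s\in\Sigma$.*

*Proof.* Take a continuous $f\colon\mathsf X\to[0,1]$ with $\{f>0\}=U$, and regard it as a function on $\mathsf G$. Applying Proposition 2.1 to the reward $-(f+g)$ gives a policy $\tau$ that minimizes $\int(f+g)\,d\mu_s$ over $s$. Let $m$ be the minimum. By Lemma 2.2, it suffices to show that $m>0$.

If $m=0$, then both $U$ and $\{g_\tau>0\}$ are $\nu_\tau$-null. On the second set, replace $\tau$ by an optimal policy for the original reward. The resulting policy $\tau'$ has $g_{\tau'}=0$ and so is optimal. By induction, $\rho P_{\tau'}^n=\rho P_\tau^n$ for all $n$. Hence $\nu_{\tau'}(U)=0$, contrary to the hypothesis. ∎

Let $U_1,U_2,\dots$ be nonempty open sets that form a base for $\mathsf C$, with repetitions allowed. Call a sample *$k$-good* if $g\le1/k$ at all of its points and it meets $U_j\times\mathsf A$ for each $j\le k$.

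**Lemma 5.3.** *For each compact $K$ and $\eta>0$, there is a $k$ such that $v^*-v_{\sigma_Z}\le\eta$ on $K$ for every $k$-good sample $Z$.*

*Proof.* For each $k$, let $Z^k$ be an arbitrary $k$-good sample. Put $s_k=\sigma_{Z^k}$ and $h_k=v^*-v_{s_k}$. It suffices to show that $h_k\to0$ uniformly on $K$.

*Step 1.* Suppose that $k_i\to\infty$ and $z_i:=(y_i,s_{k_i}(y_i))\to z=(y,a)\in\mathsf G$. We show that $g(z)=0$. This is clear if $y\notin\mathsf C$. Otherwise, there are $(x_i,b_i)\in Z^{k_i}$ with $x_i\to y$. By (F1), along a subsequence, $b_i\to b\in\Gamma(y)$, and there are $b_i'\in\Gamma(y_i)$ with $b_i'\to b$. By the definition of $s_{k_i}$,

$$d(z_i,Z^{k_i})\le d\bigl((y_i,b_i'),(x_i,b_i)\bigr)\to0 .$$

Thus $z$ is a limit of points at which $g\le1/k_i$, and $g(z)=0$.

*Step 2.* Let $H_m$ be the usc envelope of $\sup_{k\ge m}h_k$. These functions are uniformly bounded and decrease to some $H\ge0$. Fix $y$, and choose $k_i\ge i$ and $y_i\to y$ with $h_{k_i}(y_i)\ge H(y)-1/i$. Passing to a subsequence, we may assume that $z_i=(y_i,s_{k_i}(y_i))$ converges to some $z\in\mathsf G$. For each $m$, equation (2), Step 1 and the portmanteau theorem give

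$$H(y)\le\limsup_i\,\bigl[g(z_i)+\beta PH_m(z_i)\bigr]\le\beta PH_m(z).$$

Letting $m\to\infty$ yields $H(y)\le\beta\|H\|$, so $H=0$. By Dini's theorem, the usc functions $H_m$ decrease to zero uniformly on $K$. Finally, $0\le h_m\le H_m$. ∎

*Proof of Theorem 5.1.* By Lemma 5.3, it suffices to show, for fixed $k$, that $Z_n$ is $k$-good with probability tending to one. By Markov's inequality and Lemma 2.2, the probability that some draw has $g>1/k$ is at most $kN_n\varepsilon_n\to0$. Since $\varepsilon_n\to0$, Lemma 5.2 gives a $c\in(0,1)$ with $(1-\beta)\nu_{\sigma_n}(U_j)\ge c$ for all $j\le k$ and all large $n$. The probability of missing one of these sets is then at most $k(1-c)^{N_n}\to0$.

It remains to prove necessity in the last claim. Suppose that $\sigma$ is not state covering, and choose $y,t$ and two rewards as at the end of the proof of Theorem 3.5. Take $\sigma_n=\sigma$, $\varepsilon_n=0$ and $N_n=n$. The policy $\sigma_{Z_n}$ does not depend on the reward, and its two losses at $y$ sum to at least $t/2$. So the conclusion fails for one of the rewards, with $K=\{y\}$ and $\eta=t/5$. ∎

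### 5.2. Optimal Error Bounds

Fix $\sigma\in\Sigma$ and assume that $\Gamma$ is 1-Lipschitz. Let $\mathcal R_\varepsilon$ be the set of rewards for which $g$ is 1-Lipschitz and $\ell(\sigma)\le\varepsilon$. Other Lipschitz constants are handled by rescaling the two metrics. The gap function is Lipschitz if, for example, $r$ is Lipschitz and $P$ is Lipschitz in total variation.

Define

$$e(\varepsilon)=\sup_{r\in\mathcal R_\varepsilon}\|v^*-v_\sigma\|,\qquad
\hat e(\varepsilon)=\inf_{\hat\sigma}\ \sup_{r\in\mathcal R_\varepsilon}\mathbb E\,\|v^*-v_{\hat\sigma}\| .$$

The infimum is over randomly drawn policies $\hat\sigma$, jointly measurable in the draw and the state. They may depend on $\sigma$, $\rho$, $\varepsilon$ and the dynamics, but not on the reward. Expectations are outer expectations where necessary. Thus $e$ is the global guarantee for $\sigma$ itself, and $\hat e$ is the best guarantee available from any correction of $\sigma$.

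The corresponding measures of coverage, defined for $\varepsilon\ge0$ with $\sup\emptyset=0$, are

$$\omega(\varepsilon)=\sup\bigl\{t>0:\ t\,\mu_\sigma\bigl(B((y,\sigma(y)),t)\bigr)\le\varepsilon\ \text{ for some $y$ with }D(y)\ge t\bigr\},$$

$$\hat\omega(\varepsilon)=\sup\bigl\{t>0:\ t\,\nu_\sigma\bigl(B(y,t)\bigr)\le\varepsilon\ \text{ for some $y$ with }D(y)\ge t\bigr\}.$$

Graph covering means $\omega(0)=0$, and state covering means $\hat\omega(0)=0$.

**Theorem 5.4.** *For every $\varepsilon>0$,*

$$\frac{\omega(\varepsilon)}4\le e(\varepsilon)\le\frac{2\,\omega(\varepsilon)}{1-\beta}
\qquad\text{and}\qquad
\frac{\hat\omega(\varepsilon)}4\le\hat e(\varepsilon)\le\frac{4\,\hat\omega(\varepsilon)}{1-\beta}.$$

*Nearest neighbor policies suffice for the last bound.*

For example, let $\mathsf X=[0,1]^k$, let $\Gamma$ be constant with at least two actions, and let $\rho=\delta_x$. Suppose that the transition densities lie between two positive constants. Then the least $\nu_\sigma$-mass of a ball of small radius $t$ is of order $t^k$. Hence $\hat e(\varepsilon)$ is of exact order $\varepsilon^{1/(k+1)}$ as $\varepsilon\to0$, however irregular $\sigma$ may be.

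*Proof of Theorem 5.4.* Let $(t,y)$ be as in the definition of $\omega(\varepsilon)$. Lemma 3.1(a) gives a reward in $\mathcal R_\varepsilon$ under which $\sigma$ loses at least $t/4$ at $y$. If instead $(t,y)$ is as in the definition of $\hat\omega(\varepsilon)$, Lemma 3.1(b) gives two rewards in $\mathcal R_\varepsilon$. Under one of them, any given $\hat\sigma$ has expected loss at least $t/4$ at $y$. This proves both lower bounds.

Next, let $t>\omega(\varepsilon)$, $r\in\mathcal R_\varepsilon$ and $z=(y,\sigma(y))$. If $D(y)<t$, then $g(z)<t$, because $g(y,\cdot)$ has a zero. Otherwise $\mu_\sigma(B(z,t))>\varepsilon/t$. Since $\int g\,d\mu_\sigma\le\varepsilon$, some point of this ball has $g<t$, and so $g(z)\le2t$. Lemma 2.2 gives the upper bound on $e$.

Finally, let $t>\hat\omega(\varepsilon)$ and $Y=\{y:D(y)\ge t\}$. Outside $Y$ every action has gap below $t$, so we may assume that $Y$ is nonempty. Each $y\in Y$ has $\nu_\sigma(B(y,t))>\varepsilon/t$. Hence subsets of $Y$ with pairwise distances at least $2t$ have bounded size. Take a maximal one, $\{y_1,\dots,y_N\}$.

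The sets $G_j=\mathsf G\cap(B(y_j,t)\times\mathsf A)$ are disjoint. Draw $z_j$ from $\mu_\sigma$ conditioned on $G_j$, and put $Z=(z_1,\dots,z_N)$. For every $r\in\mathcal R_\varepsilon$,

$$\mathbb E\max_jg(z_j)\le\sum_j\frac1{\mu_\sigma(G_j)}\int_{G_j}g\,d\mu_\sigma\le\frac t\varepsilon\int g\,d\mu_\sigma\le t .$$

By maximality, each $y\in Y$ is within $3t$ of the state component of some $z_j$. As $\Gamma$ is 1-Lipschitz, some feasible pair $(y,a)$ is within $3t$ of $z_j$. So $(y,\sigma_Z(y))$ is within $3t$ of the sample. It follows that $\|g_{\sigma_Z}\|\le3t+\max_jg(z_j)$, and the right side has mean at most $4t$. Apply Lemma 2.2 and let $t\downarrow\hat\omega(\varepsilon)$. ∎

The same argument gives a global error bound in terms of the gradient. Its right side involves neither $v^*$ nor an optimal policy.

**Proposition 5.5.** *Suppose that $q=r+\beta Pv_\sigma$ is continuous and that $b(y,a)=\max_{a'\in\Gamma(y)}q(y,a')-q(y,a)$ is 1-Lipschitz. Then*

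$$\|v^*-v_\sigma\|\le\frac{2\,\omega(\Delta(\sigma))}{1-\beta}.$$

*Proof.* A policy that maximizes $q$ attains $\sup_s\partial_s$, so $\int b\,d\mu_\sigma=\Delta(\sigma)$. Also $\min_ab(y,a)=0$. The second paragraph of the last proof, with $b$ in place of $g$, gives $\|b_\sigma\|\le2\omega(\Delta(\sigma))$. That paragraph is valid for $\varepsilon=0$ as well. For an optimal policy $s$,

$$0\le v^*-v_\sigma=(T_sv^*-T_sv_\sigma)+(T_sv_\sigma-v_\sigma)\le\beta\|v^*-v_\sigma\|+\|b_\sigma\| .$$

Take the supremum and rearrange. ∎

## 6. Applications

### 6.1. Optimal Savings

As in SYY, let wealth evolve on $\mathbb R_+$ by $w'=R'(w-c)+Y'$, with consumption $c\in[0,w]$. The return $R'$ and income $Y'$ are independent, and each has full support on $\mathbb R_+$. Let utility be bounded and continuous. We assume neither concavity nor the existence of densities.

Since $R'$ can be arbitrarily small, each distribution $P(w,c,\cdot)$ has full support. Every policy is therefore state covering from every initial wealth $\bar w$. This has three consequences.

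- A right-continuous policy that is optimal at $\bar w$ is optimal (Theorem 3.3 and Proposition 3.4).
- A continuous policy that is critical at $\bar w$ is optimal (Theorem 4.1).
- Any maximizing sequence at $\bar w$ yields nearest neighbor policies whose values converge in probability to $v^*$, uniformly on bounded intervals (Theorem 5.1).

### 6.2. Beyond Standard MDPs

SYY conjecture that their results extend to state-dependent discounting. They also propose extensions to unbounded rewards and nonstandard dynamic programs. We treat these together.

Let $V$ be a set of real Borel functions on $\mathsf X$, not necessarily bounded. Given an aggregator $W\colon\mathsf G\times V\to\mathbb R$, put $T_sv(y)=W(y,s(y),v)$. Consider the following conditions.

- **(R1)** If $v\le w$, then $W(z,v)\le W(z,w)$, with equality exactly when $v=w$ holds $P(z,\cdot)$-almost everywhere.
- **(R2)** Each $T_s$ maps $V$ to itself and has a fixed point $v_s$, and $T_s^nv\to v_s$ pointwise for all $v\in V$.
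- **(R3)** The function $v^*=\sup_sv_s$ lies in $V$. The gap $g(y,a)=v^*(y)-W(y,a,v^*)$ is continuous, and $\min_ag(y,a)=0$ for all $y$.

Here $\sigma$ is called $\rho$-optimal if $v_\sigma=v^*$ holds $\rho$-almost everywhere. Occupancy measures are formed with an arbitrary $\beta\in(0,1)$.

**Theorem 6.1.** *Under (R1)–(R3), the conclusion of Lemma 3.2 holds. In particular, a graph covering, $\rho$-optimal policy is optimal.*

*Suppose further that $0\in V$ and $W=r+W_0$, where $W_0(\cdot,0)=0$ and (R1)–(R3) hold for every reward $r$. Then Theorems 3.3 and 3.5 hold as stated.*

*Proof.* Let $\sigma$ be $\rho$-optimal and let $F=\{v_\sigma=v^*\}$. As in Lemma 2.3 of SYY, we use the chain

$$v_\sigma=T_\sigma v_\sigma\le T_\sigma v^*\le v^*.$$

At $y\in F$, both inequalities are equalities. Hence $g_\sigma(y)=0$ and, by (R1), $P_\sigma(y,F)=1$. Since $\rho(F)=1$, the measure $\nu_\sigma$ is concentrated on $F$. By (R3), $g$ vanishes on $E_\sigma$. If the graph of $s$ lies in $E_\sigma$, then $T_sv^*=v^*$, and (R2) gives $v_s=v^*$. This proves the first claim and the sufficiency parts of both theorems.

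For necessity, take $r=-\bar f$ as in Lemma 3.1. Then $T_s0=-\bar f_s\le0$, so $v_s\le-\bar f_s$. A selection of the zeros of $\bar f$ has value $0$. Thus $v^*=0$ and $v^*-v_s\ge\bar f_s$ for all $s$.

Suppose that $\bar f=0$ holds $\mu_\sigma$-almost everywhere. Any $\nu_\sigma$-null set is $P_\sigma(y,\cdot)$-null for $\nu_\sigma$-almost all $y$. By (R1) and induction, $T_\sigma^n0=0$ holds $\nu_\sigma$-almost everywhere. Hence $\sigma$ is $\rho$-optimal. The two necessity proofs use no other properties of these rewards. ∎

The theorem covers the following models. In each, (R1) is immediate.

*State- and action-dependent discounting.* Let $V=b\mathsf X$ and $W_0(z,v)=\int\gamma(z,y)v(y)P(z,dy)$, where $\gamma>0$ is bounded and continuous and may exceed one. Suppose that, for some $n$, the expected product of the first $n$ discount factors is at most a constant below one, uniformly over initial states and sequences of policies. Peng, Stachurski and Yeh (2026, Theorem 4.1(a) and Proposition 4.3) show that the iterates of each $T_s$ then converge uniformly to a unique fixed point, and that $v^*$ is continuous and solves the Bellman equation. As $W_0(\cdot,v^*)$ is continuous, (R2) and (R3) follow.

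*Unbounded rewards.* Let $\kappa\ge1$ and $P\kappa$ be continuous, with $\beta P\kappa(y,a)\le\alpha\kappa(y)$ for some $\alpha<1$. Let $V$ be the Borel functions $v$ with $v/\kappa$ bounded, let $W_0(\cdot,v)=\beta Pv$, and allow any continuous $r$ with $r/\kappa$ bounded. If $v$ is continuous and $|v|\le c\kappa$, then both functions $P(c\kappa\pm v)$ are lsc, so $Pv$ is continuous. The proof of Proposition 2.1, in the norm $\|v/\kappa\|$, gives (R2) and (R3).

*Risk-sensitive preferences.* Let $V=b\mathsf X$ and $W_0(\cdot,v)=(\beta/\theta)\log Pe^{\theta v}$ with $\theta\ne0$. The operators are again contractions of modulus $\beta$, and the proof of Proposition 2.1 applies.

### 6.3. A Two-Action Example

We now show that the threshold in Theorem 4.1 is sharp. The policy below punishes its own deviations, like a trigger strategy in a repeated game (Friedman, 1971).

Fix $\beta\ge1/2$ and put $p=1/(2\beta)$. Let $\mathsf X=[-1,1]$, $\Gamma\equiv\{0,1\}$ and $r(y,a)=a$. With probability $1-p$, the next state is uniform on $\mathsf X$. With probability $p$, it is $\varphi(y,a)$, where

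$$\varphi(y,0)=-|y|,\qquad\varphi(y,1)=\min\{y,0\}.$$

These dynamics satisfy our assumptions. Let $\rho$ be uniform. Let $\sigma(y)=1$ for $y<0$ and $\sigma(y)=0$ for $y\ge0$. This policy is quasi-continuous and state covering, hence graph covering. It is not even $\rho$-optimal, since always playing $1$ does strictly better from every $y\ge0$.

With $c=\beta(1-p)\int v_\sigma\,d\rho$, the function $q=r+\beta Pv_\sigma$ is

$$q(y,a)=a+c+\tfrac12v_\sigma(\varphi(y,a)).$$

Solving $v_\sigma(y)=q(y,\sigma(y))$ gives the following values.

| State | $v_\sigma-2c$ | $q(\cdot,0)-2c$ | $q(\cdot,1)-2c$ |
|---|---|---|---|
| $y<0$ | 2 | 1 | 2 |
| $y=0$ | 0 | 0 | 1 |
| $y>0$ | 1 | 1 | 1 |

A one-period deviation is profitable only at $y=0$. Under $\sigma$, this state is almost surely never visited, so $\nu_\sigma(\{0\})=0$ and $\sigma$ is critical. This completes the proof of Theorem 4.1.

When $\beta>1/2$, the kernel $P_\sigma$ is irreducible with respect to Lebesgue measure, and the example also works from the single initial state $x=1$.

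## 7. Extensions and Open Problems

Our necessity statements quantify over all rewards. Within a narrower class, such as the concave rewards, optimality may spread under weaker conditions, and it would be useful to identify them. Theorem 4.1 allows perturbations toward every policy, so it does not exclude spurious critical points within a fixed neural network architecture. We also leave open whether Sections 4 and 5 extend to the aggregators of Section 6.2, and what form the covering conditions take for controlled diffusions.
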